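# Characterizing Bounded-Memory Graph Neural Networks by Nesting Folklore Weisfeiler-Lehman

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks pay for expressive power with memory. The $(k,t)$-FWL test of Feng et al. showed that they can pay with time instead: its power grows with $t$ while its memory stays $O(n^k)$. We determine how far this exchange can go for all permutation-equivariant networks, allowing arbitrary gate functions, embedding sizes, evaluation orders and recomputation. We introduce **nested $(k,t)$-FWL**, which runs in polynomial time and $O(n^k)$ memory, and prove that it is universal. Every equivariant network that runs in polynomial time and $O(n^{k+1-\varepsilon})$ memory is at most as powerful as nested $(k,t)$-FWL, with $t$ linear in the time exponent. Hence only integer memory exponents matter. We also prove that nested $(k,t)$-FWL has exactly the power of homomorphism counts from graphs of $(k+1)$-treedepth at most $k+t$. Two trade-offs follow. First, for every pattern $F$, the optimal time exponent for counting homomorphisms from $F$ in memory $O(n^s)$ is the $(\lfloor s\rfloor+1)$-treedepth of $F$, up to constants depending only on $s$. Second, matching $k$-FWL in memory $o(n^k)$ takes time $2^{\Omega(\sqrt n)}$.

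## 1 Introduction

Message passing graph neural networks (GNNs) distinguish no more graphs than color refinement [2, 3]. The usual remedy is to imitate the $k$-dimensional Folklore Weisfeiler-Lehman test ($k$-FWL) [4, 5], which keeps an embedding for each of the $n^k$ node tuples. Memory then becomes the main obstacle.

Feng et al. [1] observed that memory alone does not limit expressive power. Their $(k,t)$-FWL stores colors of $k$-tuples only, but aggregates over $t$ further nodes, and for large $t$ it decides isomorphism. They suggested that high-order embeddings might be unnecessary, and they read the growth of the running time as a sign that there is no free lunch. Two questions remain. **What can a polynomial-time GNN express within a given memory budget?** And **how much time does it cost to give up memory?** Analyzing one architecture answers neither, since a different network or evaluation order might do better.

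We answer the first question by modifying $(k,t)$-FWL. Its aggregation has $t$ levels, of which only the outermost is iterated. Iterating every level gives **nested $(k,t)$-FWL**, which still uses $O(n^k)$ memory. Our main theorem says that no equivariant design does better in polynomial time, even with memory $O(n^{k+1-\varepsilon})$. For example, whatever such a network computes with memory $n^{2.99}$ can be computed in polynomial time with memory $O(n^2)$.

The answer to the second question comes from graph minor theory. Rambaud [7] defined $k$-treedepth to describe the graphs that exclude a long rectangular grid. We show that this parameter describes the power of nested FWL exactly. It also gives the time exponent of every homomorphism counting task at every memory budget, up to constants. Finally, we show that the memory of $k$-FWL cannot be reduced by more than a constant factor without time $2^{\Omega(\sqrt n)}$.

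## 2 Preliminaries

**Notations.** Graphs are finite, simple and node-colored. Input graphs have node set $V=[n]$, and we only compare graphs of equal size. Multisets are written $\{\!\{\cdot\}\!\}$, and HASH is an injective function. The atomic type $\mathrm{atp}(\mathbf v)$ records the colors, equalities and adjacencies in a tuple $\mathbf v$. The set $V^{\le k}$ consists of the tuples of length at most $k$, including the empty tuple $()$. A *selection* from a tuple consists of at most $k$ of its entries, taken from distinct positions in any order. We write $\hom(F,G)$ for the number of color-preserving homomorphisms from $F$ to $G$. By 1-FWL we mean color refinement.

**The $(k,t)$-FWL test.** This test [1] starts from the atomic types of $k$-tuples. To update $\mathbf v$, it forms for each $\mathbf w\in V^t$ a list of colors of $k$-tuples selected from $(\mathbf v,\mathbf w)$. It then aggregates these lists by $t$ nested multisets, one for each entry of $\mathbf w$. The case $t=1$ is $k$-FWL.

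**$k$-treedepth.** A $(\le k)$-clique-sum glues two graphs along a clique of at most $k$ vertices and may delete edges of that clique. Following [7], $\mathrm{td}_{k+1}$ is the largest graph parameter such that

- $\mathrm{td}_{k+1}(\emptyset)=0$;
- $\mathrm{td}_{k+1}(F)\le 1+\mathrm{td}_{k+1}(F-u)$ for every vertex $u$;
- $\mathrm{td}_{k+1}(F)\le\max_i\mathrm{td}_{k+1}(F_i)$ whenever $F$ is a $(\le k)$-clique-sum of $F_1$ and $F_2$.

It is minor-monotone. The parameter $\mathrm{td}_1$ is treedepth, and $\mathrm{td}_{k+1}(F)\le k+1$ holds exactly when $F$ has treewidth at most $k$.

**Equivariant networks.** An $n$-node *network* is a finite acyclic graph of gates with labelled wires. It has an input gate holding $\mathrm{atp}(u,v)$ for each $(u,v)\in V^2$, and one output gate, to which every non-input gate has a path. Each non-input gate applies an arbitrary function to the multiset of pairs (wire label, value of child). The network is *equivariant* if $\mathrm{Sym}(n)$ acts on the gates so that it permutes the inputs naturally, fixes the output, and preserves wires, labels and gate functions.

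These are symmetric circuits [13] with unrestricted gates and values. They include message passing networks, higher-order and subgraph GNNs, invariant graph networks, equivariant transformers and $(k,t)$-FWL. They also include $(k,t)$-FWL+ [1] whenever the network computes its own neighbor sets.

**Time and memory.** A *schedule* evaluates a network, starting from empty memory. Each step does one of the following:

1. It opens a cell for a non-input gate.
2. It feeds an open cell the value on one of its wires, read from an input gate or from a finished cell of the child.
3. It erases a cell.

A cell is *finished* once all its wires have been fed, and the schedule must finish a cell of the output. The *time* $T$ is the number of steps. The *memory* $S$ is the largest number of cells present at once. Thus an embedding of any dimension costs one cell, aggregations can be streamed, and gates can be recomputed. The schedule need not respect any symmetry.

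## 3 Nesting the Folklore Weisfeiler-Lehman test

### 3.1 Iterating every level of the aggregation

Inside the aggregation of $(k,t)$-FWL, the outer nodes are fixed. At that moment there is room for another table of size $O(n^k)$, which could be refined to convergence and then discarded.

Fix $k\ge0$ and $t\ge1$. A *table* $\mathcal C$ assigns a color to each tuple in $V^{\le k}$. Given a tuple $\mathbf a$ of marked nodes and a further node $w$, put

$$\mathcal C_w(\mathbf v)=\mathrm{HASH}\Big(\mathrm{atp}(\mathbf a,w,\mathbf v),\ \big(\mathcal C(\mathbf u)\mid \mathbf u\text{ a selection from }(w,\mathbf v)\big)\Big),\tag{1}$$

with the selections listed in a fixed order. The procedure $\mathrm{Ref}(\mathbf a,\mathcal C)$ returns $\mathcal C$ if $|\mathbf a|=t$. Otherwise it applies the simultaneous update

$$\mathcal C(\mathbf v)\leftarrow\mathrm{HASH}\Big(\mathcal C(\mathbf v),\ \{\!\{\mathrm{Ref}(\mathbf aw,\mathcal C_w)(\mathbf v)\mid w\in V\}\!\}\Big)\tag{2}$$

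$L=2|V^{\le k}|$ times and returns the resulting table. **Nested $(k,t)$-FWL** outputs the color of the empty tuple in $\mathrm{Ref}((),\mathrm{atp})$.

**Proposition 3.1.** *For fixed $k$ and $t$, nested $(k,t)$-FWL is an equivariant network with memory $O(n^k)$ and time $O(n^{k+(k+1)t})$.*

Nesting adds power that no increase of $t$ can supply.

**Proposition 3.2.** *For all $k\ge2$ and $t\ge1$, some pair of graphs is distinguished by nested $(k,2)$-FWL but not by $(k,t)$-FWL.*

### 3.2 Nested FWL is universal for bounded memory

Since one modification helped, we should ask:

***Is there any further way to gain expressive power within the same memory?***

Our main theorem shows that there is none.

**Theorem 3.3.** *Let an $n$-node equivariant network have a schedule with time $T$ and memory $S$. For an integer $k\ge0$, put*

$$\Lambda=\max\{\log_2T,\ (k+2)S^{1/(k+1)}\},\qquad \rho=\frac n{8\Lambda}.$$

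*If $\rho>1$, then every pair of graphs distinguished by the network is distinguished by nested $(k,t)$-FWL with $t=\lfloor(2k+1)\log_\rho T\rfloor+k+2$.*

**Corollary 3.4.** *Let $s\ge0$ be real and $k=\lfloor s\rfloor$. A family of equivariant networks with memory $O(n^s)$ and time $O(n^\tau)$ is, for large $n$, at most as powerful as nested $(k,t)$-FWL with*

$$t=\Big\lfloor\frac{(2k+1)(k+1)\,\tau}{k+1-s}\Big\rfloor+k+2.$$

*In particular, the same function is computed by equivariant networks in polynomial time and memory $O(n^k)$.*

The idea is as follows. By symmetry, gates are indexed by tuples of nodes. Memory cannot hold most of a family of gates with $k+1$ free indices, so such a family must be recomputed when it is needed. We repeatedly halve a time window, and we fix an index whenever its value becomes predictable within the window. Each fixed index is paid for by a factor $\rho$ in time. The order in which indices become fixed recovers a nested loop structure from an arbitrary schedule.

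### 3.3 The expressive power of nested FWL

**Theorem 3.5.** *Nested $(k,t)$-FWL gives $G$ and $H$ the same output if and only if $\hom(F,G)=\hom(F,H)$ for all $F$ with $\mathrm{td}_{k+1}(F)\le k+t$.*

The two rules defining $\mathrm{td}_{k+1}$ correspond to the two resources. Deleting a vertex is a loop, which costs a factor $n$ in time. A clique-sum is a stored table, which costs $n^k$ cells.

Together, these results give a complete description. **Equivariant networks compute a graph invariant in polynomial time and memory $O(n^s)$ if and only if the invariant is determined by homomorphism counts from graphs of bounded $(\lfloor s\rfloor+1)$-treedepth.**

## 4 Time-memory trade-offs

### 4.1 Counting a pattern

Let $\tau_s(F)$ be the infimum of all $\tau$ such that equivariant networks compute $\hom(F,\cdot)$ in memory $O(n^s)$ and time $O(n^\tau)$.

**Theorem 4.1.** *Let $s\ge0$ and $k=\lfloor s\rfloor$. There is a constant $C_k$ such that every pattern $F$ satisfies*

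$$\frac{k+1-s}{2(k+1)^3}\,\big(\mathrm{td}_{k+1}(F)-C_k\big)\ \le\ \tau_s(F)\ \le\ \max\{\mathrm{td}_{k+1}(F),\,k+1\}.$$

For example, homomorphisms from the ladder with $\ell$ rungs can be counted in cubic time with quadratic memory. For any fixed $s<2$, the time exponent is $\Theta(\log\ell)$.

Rambaud [7] proved that a class has bounded $\mathrm{td}_{k+1}$ exactly when it satisfies the minor condition below. Hence generalized ladders are the only obstructions.

**Corollary 4.2.** *The exponent $\tau_s$ is bounded on a class of patterns if and only if, for some $\ell$, no pattern in the class has a minor $\mathsf T\,\square\,P_\ell$ with $\mathsf T$ a tree on $\lfloor s\rfloor+1$ vertices. Here $P_\ell$ is the $\ell$-vertex path and $\square$ is the Cartesian product.*

### 4.2 Matching $k$-FWL

For ladders, divide and conquer keeps the time exponent logarithmic. One might therefore hope to match all of $k$-FWL with less memory in quasi-polynomial time. This is impossible.

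**Theorem 4.3.** *For every $k\ge1$ there is $c>0$ with the following property. For all large $n$, there are two $n$-node graphs, distinguished by $k$-FWL, such that every schedule of every equivariant network distinguishing them has $S\ge cn^k$ or $T\ge2^{c\sqrt n}$.*

All proofs are given in Appendices A–E.

## 5 Related works

**Memory-saving methods.** Besides [1], the closest work is that of Raßmann, Schindling and Schweitzer [8]. They show that variables which cannot be requantified add little to the space needed to test equivalence in counting logic. Refinement under marked nodes goes back to Weisfeiler's deep stabilization [9], and the hierarchical individualization of Soeteman and ten Cate [10] is close to our case $k=1$. Deeds et al. [11] develop recursive plans for sum-product queries in limited space. These works give algorithms and compare particular families. Theorem 3.3 supplies a converse for all equivariant networks and schedules.

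**Symmetric circuits.** Supports connect symmetric circuits with counting logic [13, 14]. Symmetric algebraic circuits, formulas and bounded-depth circuits have been characterized through homomorphism polynomials [15, 16, 17]. Those results concern size, shape and depth. To our knowledge, memory under recomputation had not been characterized.

**Homomorphism expressivity.** The cases $t=1$ and $k=0$ of Theorem 3.5 are the known theorems for treewidth [18, 19] and treedepth [20], and our proof uses their interpolation method. Zhou and Zhang [12] describe the homomorphism power of unnested FWL variants by games. Neuen and Seppelt [22] analyze how homomorphism indistinguishability behaves under vertex deletion and clique-sums, exactly for sums of order at most two. Appendix D gives the linear bound that we need for every order.

**Proof techniques.** Subdividing time is classical in pebbling and proof complexity [23, 24]. Fixing predictable coordinates is the density restoration used in lifting theorems [25]. Appendix D uses well-linked edge sets in the manner of Korhonen [26]. Appendix E uses layered expanders as in [27] and a closure argument as in [28].

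## 6 Limitations, future works, and conclusions

**Limitations:** Memory is counted in embeddings, and gate functions are unrestricted. This strengthens the lower bounds, but the upper bounds rely on injective hashing, as is usual for WL tests. The computation graph depends only on $n$, so savings on sparse inputs are not modelled. Methods that break symmetry, such as random node identifiers, are outside the model.

**Future works:** Theorem 4.1 determines time exponents only up to constants, and the exact values remain open. We also do not know whether $\sqrt n$ in Theorem 4.3 can be replaced by $n^{1-o(1)}$.

**Conclusions:** In polynomial time, the expressive power of equivariant networks depends only on the integer part of the memory exponent. Nested FWL attains this power, and $(k+1)$-treedepth describes it.

# Appendix

## A Additional preliminaries

The proofs use a variant of Hella's bijective game [6].

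**Definition A.1.** The game $\mathrm{Stack}(k,m)$ on $G,H$ is played on a stack of at most $m$ pairs from $V(G)\times V(H)$, listed from bottom to top and initially empty. Spoiler has two kinds of move.

- **Insert.** If the stack is not full, Spoiler chooses a place with at most $k$ pairs above it. Duplicator chooses a bijection $f:V(G)\to V(H)$. Spoiler chooses $w$ and inserts $(w,f(w))$ at that place. An insertion at the top is a *push*.
- **Recall.** Spoiler keeps a bottom segment and replaces the rest of the stack by a selection of at most $k$ pairs from that rest.

Spoiler wins when the two tuples on the stack have different atomic types. Duplicator wins if she can avoid this forever.

If $f$ disagrees with a pair already on the stack, Spoiler wins by playing that node again. We may therefore assume that $f$ respects the stack. In particular, Spoiler can push a copy of an existing pair.

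## B Detailed proofs for nested FWL

**Proof of Proposition 3.1.** Use one gate for each table entry, indexed by $\mathbf a$, $\mathbf v$ and the loop counters. Permuting nodes gives the required action. Evaluate (2) one node $w$ at a time, feeding the returned table into open cells for the new table. Each recursion level holds $O(1)$ tables and makes $nL=O(n^{k+1})$ calls to the next level. ∎

The next lemma contains Theorem 3.5.

**Lemma B.1.** *Let $t\ge1$ and $m=k+t$. The following are equivalent.*

*(a) Nested $(k,t)$-FWL gives $G$ and $H$ the same output.*

*(b) $\hom(F,G)=\hom(F,H)$ whenever $\mathrm{td}_{k+1}(F)\le m$.*

*(c) Duplicator wins $\mathrm{Stack}(k,m)$ on $G,H$.*

**Proof. (c)⇒(a).** We use induction along the computation, comparing tables with equal loop counters. The claim is that the entry at $\mathbf v$ under marks $\mathbf a$ in $G$ equals the entry at $\mathbf v'$ under marks $\mathbf a'$ in $H$ whenever Duplicator wins from $(\mathbf{av},\mathbf a'\mathbf v')$. For (1), use the winning condition and the recalls that keep $\mathbf a$. For (2), use her bijection for an insertion between $\mathbf a$ and $\mathbf v$.

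**(b)⇒(c).** Define *expressions* in lists of at most $m$ variables. The atoms are the constant 1 and the indicators of colors, equalities and edges. Expressions are closed under three operations:

- products of expressions in the same list;
- sums $\sum_we(\mathbf p,w,\mathbf u)$ with $|\mathbf u|\le k$;
- evaluating an expression on a list obtained by a recall.

Call two tuples of equal length, from either graph, equivalent if all expressions agree on them. The expressions span a unital algebra of functions on a finite set, so their span contains the indicator of each class. Equivalent tuples therefore have equally many insertions, at any allowed place, into each class. They also have equal atomic types and remain equivalent under recalls. Thus Duplicator can preserve equivalence. It remains to show that expressions in the empty list agree on $G$ and $H$.

Unfold such an expression into its syntax tree, with a new variable for each sum. Each tree node carries a list, and adjacent lists are equal or differ by an insertion or a recall. These lists form a tree decomposition of the graph $F^+$ obtained by making each list a clique.

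We show that $\mathrm{td}_{k+1}(F^+)\le m$ for every such tree, whatever its root list, by induction on $m$. The case $m=0$ is trivial. Cut every tree edge whose two lists do not have a common first entry. The lists at a cut edge share at most $k$ variables. Each remaining subtree is a single empty list, or all its lists start with the same variable. Deleting that variable leaves a tree of the same kind with lists of length at most $m-1$. The bound follows.

The expression is either zero or counts homomorphisms from a minor of $F^+$, obtained by contracting the equality atoms. Vertices without a prescribed color are handled by summing over colors. So (b) applies.

**(a)⇒(b).** Let $\mathcal K_0$ consist of the complete graphs on at most $k$ vertices, including the empty graph. A *piece* of level $d\ge1$ is a member of $\mathcal K_{d-1}$ with a universal vertex added. Let $\mathcal K_d$ consist of the empty graph and the graphs obtained by gluing such pieces along cliques of size at most $k$, without deleting edges. By induction on $d\ge1$, every $F$ with $\mathrm{td}_{k+1}(F)\le k+d$ is a spanning subgraph of a member of $\mathcal K_d$. The base case is the characterization of treewidth at most $k$.

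Compare any two calls of Ref with $t-d$ marked nodes, where $d\ge1$. Their colors partition the disjoint union of their tuple sets. The partition after an update refines the previous one and depends only on it. Hence the returned tables, both denoted $\mathcal D$, are jointly stable. Below, "determines" refers to tuples from either call.

By stability, $\mathcal D(\mathbf v)$ determines

$$\{\!\{\mathrm{Ref}(\mathbf aw,\mathcal D_w)(\mathbf v)\mid w\in V\}\!\}.\tag{3}$$

It therefore determines $\mathrm{atp}(\mathbf a,\mathbf v)$ and the colors of all selections from $\mathbf v$. If $|\mathbf v|<k$, it also determines $\{\!\{\mathcal D(\mathbf v,w)\mid w\in V\}\!\}$.

Let $K\in\mathcal K_d$. Give each map $\phi:V(K)\to V$ a weight that is a product of real factors $f(\mathrm{atp}(\mathbf a,\phi\mathbf y))$ and $f(\mathcal D(\phi\mathbf y))$. Each factor has its own function $f$ and ordered clique $\mathbf y$, with $|\mathbf y|\le k$ in the second form. Factors depending on the input table are included, since $\mathcal D$ refines it. For an ordered clique $\mathbf x$ of size at most $k$, let $\Phi_{\mathbf x}(\mathbf v)$ be the total weight of the maps with $\phi\mathbf x=\mathbf v$.

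*Claim: $\mathcal D(\mathbf v)$ determines $\Phi_{\mathbf x}(\mathbf v)$.*

We use induction on $d$. It suffices to treat a single piece. Indeed, root the tree of pieces at one containing $\mathbf x$, and sum out the others from the leaves upward. Each is replaced by a factor on the clique that it shares with its parent.

Suppose $d=1$, so the piece is complete. By the consequences of (3), the claim for $\mathbf x$ implies the claim for its selections. We may thus enlarge $\mathbf x$ until it covers the piece or has size $k$. In the first case the claim is immediate. In the second case one vertex remains, and the weight when it maps to $w$ is determined by $\mathcal D_w(\mathbf v)$. Now use (3).

Suppose $d\ge2$, and let $u$ be the added vertex. Fixing $\phi(u)=w$ turns the factors into factors on $K-u$ for the call $\mathrm{Ref}(\mathbf aw,\mathcal D_w)$. If $u\notin\mathbf x$, induction shows that the contribution of $w$ is determined by $\mathrm{Ref}(\mathbf aw,\mathcal D_w)(\mathbf v)$. If $u=x_j$, the same holds, because this color determines whether $v_j=w$ and determines the color of $\mathbf v$ with $v_j$ removed. Again (3) proves the claim.

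Taking $d=t$ and $\mathbf x=()$, with factors testing the edges and colors of $F$, gives (b). ∎

**Remark B.2.** For fixed $F$, the recursion in the claim is itself an equivariant network of sums and products. It holds $O_F(1)$ tables. Level 1 takes time $O_F(n^{k+1})$, and each further level contributes a factor $O_F(n)$. Hence $\hom(F,\cdot)$ is computed in memory $O_F(n^k)$ and time $O_F(n^{k+d})$ whenever $d\ge1$ and $\mathrm{td}_{k+1}(F)\le k+d$.

## C Detailed proofs for universality

Fix a network and a schedule as in Theorem 3.3, and graphs $G,H$ with different outputs. By Lemma B.1, it suffices to show that Spoiler wins $\mathrm{Stack}(k,k+t)$. Note that $2\le\Lambda<n/8$.

### C.1 Indexing gates by tuples

We use the following consequence of [29, Theorem 5.2A]. If $n>9$, $1\le r\le n/4$, and a subgroup of $\mathrm{Alt}(n)$ has index less than $\binom nr$, then it lies between the pointwise and setwise stabilizers in $\mathrm{Alt}(n)$ of a set of fewer than $r$ points.

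A *layer* is an $\mathrm{Alt}(n)$-orbit of gates. Every non-input gate is opened at some step, so its layer has at most $T$ gates. Apply the cited theorem to the stabilizer of one gate $g$ in a layer $O$, with $r=\lfloor\log_2T\rfloor+1$. This is allowed because $r\le n/4$ and $\binom nr\ge4^r>T$. Enumerate the resulting set as $\mathbf a_0$, and put $O[\pi\mathbf a_0]=\pi g$ for even $\pi$.

The gates of $O$ are now named by injective tuples of a fixed length at most $\Lambda$. Moreover, $O[\mathbf a]=O[\mathbf b]$ implies that $\mathbf a$ and $\mathbf b$ have the same set of entries. Input gates are named in the same way by one or two nodes.

A *thread* is a sequence of layers $O_0,O_1,\dots$ starting at the output, in which the indices of $O_j$ are named by a set $X_j$ of variables. Each variable of $X_{j+1}\setminus X_j$ is new, and we say that it is *born* at $j+1$. We require $O_{j+1}[\phi]$ to be a child of $O_j[\phi]$ for every injective $\phi:X_j\cup X_{j+1}\to V$. Since $\mathrm{Alt}(n)$ is $(n-2)$-transitive, it suffices to check one $\phi$. We have $X_0=\emptyset$. The layers of a thread are distinct, because the action preserves the length of the longest path below a gate.

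Spoiler is *at position $p$* if the stack has a pair $(\phi(x),\psi(x))$ for each $x\in X_p$, the maps $\phi,\psi$ are injective, and the value of $O_p[\phi]$ on $G$ differs from that of $O_p[\psi]$ on $H$. He starts at position 0. If he reaches an input layer, he has won.

**Lemma C.1.** *If Spoiler is at a non-input position $p$, the thread can be extended so that he reaches position $p+1$ by pushing the variables of $X_{p+1}\setminus X_p$, in any order he chooses.*

**Proof.** Take an even permutation $\pi$ with $\pi\phi=\psi$. Partition the wires into $O_p[\phi]$ into orbits under the pointwise stabilizer of $\phi(X_p)$ in $\mathrm{Alt}(n)$. Labels are constant on each orbit. Since the gate values differ, some orbit carries a multiset of values on $G$ different from the multiset carried by its $\pi$-image on $H$.

Choose a child on this orbit, and let $O_{p+1}$ be its layer. Name its indices in $\phi(X_p)$ by their existing variables, and its other indices by new variables. As $\phi'$ ranges over the injective extensions of $\phi$ to $X_p\cup X_{p+1}$, the gate $O_{p+1}[\phi']$ ranges over the children on the orbit, each equally often. Thus the multisets of values over all extensions of $\phi$ and of $\psi$ differ.

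Split these multisets according to the value of any one new variable. Under Duplicator's bijection, some two corresponding parts differ. Spoiler pushes that pair and continues with the next variable. ∎

### C.2 Windows and spread distributions

The random assignments in this subsection only analyze the schedule. They are unrelated to the nodes on the stack.

A *window* is an interval of time points whose length is a power of two. Memory is empty at time 0 and stays unchanged after time $T$. A gate is *seen* in a window if it has a finished cell at some time in that window. The rules of a schedule give the following property.

**(P)** If $g$ is seen in $W$ and has no cell at the first time of $W$, then every non-input child of $g$ is seen in $W$.

Let $Z$ be a set of variables. A random injective map $\phi:X_j\to V$ is *$Z$-spread* if its restriction to $X_j\cap Z$ is deterministic and

$$\Pr[\phi|_I=\alpha]\le\Lambda^{-|I|}\quad\text{for all }I\subseteq X_j\setminus Z\text{ and all }\alpha.$$

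**Lemma C.2.** *If $\phi$ is $Z$-spread and $|X_j\setminus Z|>k$, then $\Pr[O_j[\phi]=g]\le1/(2S)$ for every gate $g$.*

**Proof.** Put $f=|X_j\setminus Z|$, so $k<f\le\Lambda$. The gate $g$ determines the set $\phi(X_j\setminus Z)$. Hence the probability is at most

$$f!\,\Lambda^{-f}\le(k+1)!\,\Lambda^{-(k+1)}\le\frac{(k+1)!}{(k+2)^{k+1}S}\le\frac1{2S}.\qquad∎$$

The next lemma extracts a loop order from the schedule.

**Lemma C.3.** *Let $Y=X_j\setminus Z$ have more than $k$ elements. Let $\nu$ be a distribution on injective maps $X_j\to V$ that is deterministic on $X_j\cap Z$ and satisfies $\nu(\phi|_I=\alpha)\le(2/n)^{|I|}$ for all $I\subseteq Y$ and $\alpha$. Suppose that $O_j[\phi]$ is seen in a window $W$ with probability at least $1/2$.*

*Then there are disjoint nonempty sets $I_1,\dots,I_r\subseteq Y$ that cover all but at most $k$ elements of $Y$, and for each $l$ there are a window $W'_l$ and a distribution $\mu'_l$, such that:*

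1. *$\mu'_l$ is $(Z\cup I_1\cup\dots\cup I_{l-1})$-spread, and $Y\setminus(I_1\cup\dots\cup I_{l-1})$ has more than $k$ elements;*
2. *under $\mu'_l$, the gate $O_j[\phi]$ is always seen in $W'_l$;*
3. *$2\le|W'_l|\le|W|\,\rho^{-(|I_1|+\dots+|I_l|)}$.*

**Proof.** We maintain a window $W'$, a set $D\subseteq Y$ and an event $A$. On $A$ the gate is seen in $W'$, the distribution $\nu(\cdot\mid A)$ is $(Z\cup D)$-spread, and

$$\nu(A)\ge\frac{|W'|}{2|W|}\,\Lambda^{-|D|}.$$

Start with $W'=W$, $D=\emptyset$ and the event that the gate is seen in $W$. Spreadness holds because $2(2/n)^{|I|}\le\Lambda^{-|I|}$ for nonempty $I$.

While $|Y\setminus D|>k$, proceed as follows. By Lemma C.2, at least $2S$ gates are seen in $W'$, so $|W'|\ge2$. Choose a half $W''$ of $W'$ and an event $A''\subseteq A$ with $\nu(A'')\ge\nu(A)/2$ on which the gate is seen in $W''$. Choose a maximal, possibly empty, set $I\subseteq Y\setminus D$ for which some $\alpha$ satisfies

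$$\nu(\phi|_I=\alpha\mid A'')\ge\Lambda^{-|I|}.$$

Continue with $W''$, $D\cup I$ and $A^*=A''\cap\{\phi|_I=\alpha\}$. The measure bound is preserved, and maximality of $I$ gives spreadness.

If $I\ne\emptyset$, record it as the next set $I_l$, with the *old* window $W'$ and the *old* distribution $\nu(\cdot\mid A)$. The restriction of $\phi$ to $D\cup I$ is fixed on $A^*$, so

$$\frac{|W'|}{4|W|}\,\Lambda^{-|D\cup I|}\le\nu(A^*)\le(2/n)^{|D\cup I|}.$$

Therefore $|W'|\le4|W|(2\Lambda/n)^{|D\cup I|}\le|W|\rho^{-|D\cup I|}$. The process ends because the window halves each time. ∎

### C.3 Spoiler's strategy

**Proof of Theorem 3.3.** At a non-input position $p$, Spoiler's stack consists of *blocks* $1,\dots,h$, with at most $k$ *loose* pairs above them. Block $i$ *owns* a set $B_i$ of variables and contains a pair for each of them. It may also contain unused pairs. Put $Z_i=B_1\cup\dots\cup B_i$ and $Z_0=\emptyset$. The loose pairs are those of $X_p\setminus Z_h$.

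Block $i$ comes with a position $q_i\le p$, a window $W_i$, a distribution $\mu_i$ on assignments of $X_{q_i}$, and an integer $d_i\ge1$. We also set $q_0=0$, let $\mu_0$ be trivial, and let $W_0$ start at time 0 with $T<|W_0|\le2T$. Spoiler maintains the following for $1\le i\le h$.

- **(I1)** Block $i$ has at most $d_i+2k$ pairs, and $2\le|W_i|\le2T\rho^{-(d_1+\dots+d_i)}$.
- **(I2)** The distribution $\mu_i$ is $Z_{i-1}$-spread, and its gate is always seen in $W_i$.
- **(I3)** $|X_j\setminus Z_{i-1}|>k$ for $q_i\le j\le p$.
- **(I4)** All variables of $Z_i$ are born at or before $q_i$, and $X_p\cap X_{q_h}\subseteq Z_h$.

Initially $p=h=0$. Extend the thread by Lemma C.1 and write $X=X_{p+1}$. If $O_{p+1}$ is an input layer, Spoiler wins with at most two pushes. Otherwise there are two cases.

*Case 1: $|X\setminus Z_h|\le k$.* Spoiler pushes the at most $k$ new variables. Let $i\ge0$ be least with $|X\setminus Z_i|\le k$. Every variable of $X\setminus Z_i$ has a pair above block $i$. He recalls, keeping blocks $1,\dots,i$ and one such pair for each of these variables. Those in $X_{q_i}$ come first and are added to block $i$, which now owns them. The others are loose.

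Minimality of $i$ gives (I3), and the enlargement gives (I4). A block is enlarged at most once, because afterwards all surviving variables of $X_{q_i}$ lie in $Z_i$.

*Case 2: $Y=X\setminus Z_h$ has more than $k$ elements.* Then (I3) extends to $p+1$ for all blocks. By (I4), $Y=X\setminus X_{q_h}$.

Sample $\phi$ from $\mu_h$ and continue it along the thread to $p+1$. At each step, extend $\phi|_{X_j}$ uniformly to an injective map on $X_j\cup X_{j+1}$. Given all earlier choices, a new variable takes any particular value with probability at most $1/(n-2\Lambda)\le2/n\le1/\Lambda$. This produces a random path of gates $O_j[\phi]$, $q_h\le j\le p+1$, whose first gate is seen in $W_h$.

If $h\ge1$, then (I2) and (I4) show that every $\phi|_{X_j}$ is $Z_{h-1}$-spread. Each cell present at the first time of $W_h$ belongs to at most one layer of the thread. By (I3) and Lemma C.2, the path meets one of these cells with probability at most $1/2$. If $h=0$, there are no such cells. In both cases, (P) shows that $O_{p+1}[\phi]$ is seen in $W_h$ with probability at least $1/2$.

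Fix a value of $\phi|_{X_{q_h}}$ for which this probability is still at least $1/2$. The conditional law of $\phi|_X$ satisfies the hypotheses of Lemma C.3 with $Z=Z_h$ and $W=W_h$. Spoiler pushes the variables of $I_1,\dots,I_r$ in this order, followed by the rest of $Y$. For a variable that already has a loose pair, he pushes a copy.

The set $I_l$ becomes block $h+l$, with position $p+1$, window $W'_l$, distribution $\mu'_l$ and $d_{h+l}=|I_l|$. The old loose pairs become unused pairs of block $h+1$. The at most $k$ remaining variables are added to block $h+r$, as its one enlargement. Thus every block has at most $k$ unused pairs and gains at most $k$ pairs by enlargement. Together with Lemma C.3, this gives (I1)–(I4).

The network is acyclic, so Spoiler eventually wins. By (I1), $\sum_id_i\le\log_\rho T$, and the blocks hold at most $(2k+1)\log_\rho T$ pairs. A step in Case 2 never exceeds the total size of the resulting blocks. Any other step uses at most $2k+2$ pairs above the blocks. Hence the height never exceeds $k+t$. ∎

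**Proof of Corollary 3.4.** Here $\log\rho\ge(1-s/(k+1)-o(1))\log n$, so $\log_\rho T\le(k+1)\tau/(k+1-s)+o(1)$. Apply Theorem 3.3. The network's output is then a function of the output of nested $(k,t)$-FWL, and one further gate computes it. ∎

## D Detailed proofs for counting patterns

### D.1 From havens to indistinguishable graphs

A *haven* of height $m\ge1$ in $F$ assigns to each list $\mathbf z$ of at most $m$ vertices a component $C(\mathbf z)$ of $F-\mathbf z$. We require that an insertion can only shrink this component and that a recall can only enlarge it.

**Lemma D.1.** *If $F$ has a haven of height $m$, then for all large $n$ there are $n$-node graphs $G_0,G_1$ with $\hom(F,G_0)\ne\hom(F,G_1)$ on which Duplicator wins $\mathrm{Stack}(k,m)$. The same holds if both the haven and the game are restricted to a subset of the moves.*

**Proof.** We use the construction of [5] in the form of [21]. Choose $z_0\in C(())$. It is not isolated, since $C(z_0)\subseteq C(())$. The nodes of $G_b$ are the pairs $(v,\alpha)$, where $\alpha$ assigns elements of $\mathbb F_2$ to the edges at $v$, with sum $b$ if $v=z_0$ and sum 0 otherwise. Such a node has the color of $v$. Join $(u,\alpha)$ and $(v,\beta)$ if $uv\in E(F)$ and $\alpha(uv)=\beta(uv)$.

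The homomorphisms $F\to G_b$ lying over a fixed endomorphism of $F$ are the solutions of a linear system. For $b=0$ it is the homogeneous version of the system for $b=1$. Over the identity, the system for $b=1$ has no solution, as one sees by summing the vertex equations. Hence $\hom(F,G_0)>\hom(F,G_1)$.

Let $\mathbf z$ be the projection of the stack to $F$. Duplicator maintains a vertex $z\in C(\mathbf z)$ and an edge set $\sigma$ with boundary $z_0+z$ modulo 2. Every pair on the stack has the form $((v,\alpha),(v,\alpha+\sigma|_v))$, so the atomic types agree. Initially $z=z_0$ and $\sigma=0$. Recalls preserve the invariant.

For an insertion, she chooses for each $v$ a path $Q_v$ inside $C(\mathbf z)$, from $z$ to the component assigned after inserting $v$. She shifts the nodes over $v$ by $(\sigma+Q_v)|_v$. This is a bijection because $Q_v$ does not end at $v$. Once Spoiler picks a node over $v$, she replaces $\sigma$ by $\sigma+Q_v$. The path avoids $\mathbf z$, so the old pairs are unaffected.

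Finally, pad both graphs with isolated nodes, which she maps identically. ∎

**Proof of Proposition 3.2.** Let $F$ be the $k$-th power of a path on $2^{k+t}$ vertices, with a universal vertex added. Then $F$ is $(k+1)$-connected, $\mathrm{td}_{k+1}(F)\le k+2$, and its treedepth exceeds $k+t$.

Put $C(())=F$, and let $C(\mathbf zy)$ be a component of $C(\mathbf z)-y$ of largest treedepth. For $|\mathbf u|\le k$ we have $C(\mathbf u)=F-\mathbf u$. This is a haven of height $k+t$ for pushes and for recalls with an empty bottom segment. The induction in (c)⇒(a) of Lemma B.1, applied to $(k,t)$-FWL, needs only these moves. So $(k,t)$-FWL does not distinguish the graphs of Lemma D.1. Nested $(k,2)$-FWL does, by Theorem 3.5. ∎

### D.2 Large $(k+1)$-treedepth gives a haven

Put $\kappa=\max\{k,2\}$, $q_0=\kappa(k+2^{k+1})$ and $q=q_0+k$.

**Lemma D.2.** *If $\mathrm{td}_{k+1}(F)\ge\kappa m+3q$, then $F$ has a haven of height $m$.*

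**Proof.** Attach two loops to every vertex. For an edge set $A$, let $\partial A$ be the set of vertices incident with edges both inside and outside $A$. Given a vertex set $Z$, put $\lambda(A)=|\partial A\setminus Z|$. This function is symmetric and submodular, so

$$\begin{aligned}\lambda(A\cap X)\ge\lambda(A)&\ \Rightarrow\ \lambda(X\cup A)\le\lambda(X),\\ \lambda(A\setminus X)\ge\lambda(A)&\ \Rightarrow\ \lambda(X\setminus A)\le\lambda(X).\end{aligned}\tag{4}$$

Call $A$ *well-linked* if, for every $X$, one of the two hypotheses in (4) holds.

A *state* consists of a set $Z$ and a partition of the edges into well-linked parts with $\lambda\le\kappa$. Its *torso* is the union of the cliques on $\partial A\setminus Z$ over all parts $A$. The state with $Z=\emptyset$ and singleton parts has torso $F$. We use two operations.

*Deleting $y$.* Choose a part $A$ with an edge at $y$, and add all vertices incident with $A$ to $Z$. Now $\lambda(A)=0$. For any other part $A'$, the newly added vertices incident with $A'$ lie in $\partial A'$. Thus $\lambda(A')$ falls by their number, while $\lambda$ of a subset of $A'$ falls by at most that number. All parts remain well-linked. The torso loses at most $\kappa$ vertices, so its $\mathrm{td}_{k+1}$ falls by at most $\kappa$.

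*Merging.* Suppose that a union $B$ of parts has $j=\lambda(B)\le k$, and that $B$ and its complement each contain at least $2^{j+1}$ parts. Choose $B$ with $j$ minimal.

We claim that $B$ is well-linked. Otherwise $B=B_1\sqcup B_2$ with $\lambda(B_1),\lambda(B_2)<j$. Each part $A\subseteq B$ satisfies $\lambda(A\cap B_i)\ge\lambda(A)$ for some $i$. By (4), moving all of $A$ into that $B_i$ increases neither value. So we may assume that $B_1$ and $B_2$ are unions of parts. One of them has at least $2^j$ parts, contradicting minimality. By symmetry, the complement of $B$ is also well-linked.

Merging either side into one part gives a state. The old torso is a subgraph of the clique-sum of the two new torsos along $\partial B\setminus Z$. Hence one of the two merges does not decrease $\mathrm{td}_{k+1}$, and we perform it. This reduces the number of parts and adds no torso vertex. When no merge is possible, the state is *reduced*.

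*Claim. Let a reduced state have torso vertex set $\Omega$ with $|\Omega|\ge3q$. For every set $U$ of at most $k$ vertices, one component of $F-Z-U$ contains all but fewer than $q$ vertices of $\Omega$.*

Divide the components into two groups, with vertex sets $D$ and $D'$. Let $X$ be the set of edges meeting $D$, so that $\lambda(X)\le k$. Move a part $A$ wholly into $X$ if $\lambda(A\cap X)\ge\lambda(A)$, and wholly out of $X$ otherwise. By (4), the result is a union of parts with $\lambda\le k$.

Call a part *exceptional* if it contains all edges at some vertex of $U$. At most $\kappa k$ vertices of $\Omega$ lie on boundaries of exceptional parts. For any other part $A$ and the original $X$, both $\partial(A\cap X)\setminus Z$ and $\partial(A\setminus X)\setminus Z$ lie in $\partial A$. If $\partial A$ meets $D$, then $\lambda(A\setminus X)<\lambda(A)$, so $A$ is moved in. If $\partial A$ meets $D'$, then $\lambda(A\cap X)<\lambda(A)$, so $A$ is moved out.

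If both $D$ and $D'$ contained $q_0$ vertices of $\Omega$, each side would therefore receive at least $2^{k+1}$ parts. This is impossible in a reduced state. Since $|\Omega\setminus U|\ge3q_0$, some single component contains at least $q_0$ vertices of $\Omega$, as otherwise a greedy choice would give such $D$ and $D'$. The other components together contain fewer than $q_0$. This proves the claim.

Assign a reduced state to each list $\mathbf z$ of length at most $m$. For the empty list, reduce the initial state. For $\mathbf zy$, take the state of $\mathbf z$, delete $y$, and reduce. The torso vertex sets $\Omega_{\mathbf z}$ shrink as the list is extended. They have size at least $3q$, since $\mathrm{td}_{k+1}$ of a graph is at most its order. The set $Z$ of the state contains $\mathbf z$. By the claim, we can define $C(\mathbf z)$ as the component of $F-\mathbf z$ that contains all but fewer than $q$ vertices of $\Omega_{\mathbf z}$.

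Suppose that $\mathbf z$ starts with $\mathbf p$ and contains the entries of $\mathbf u$, where $|\mathbf u|\le k$ and $|\mathbf{pu}|\le m$. By the claim, one component of $F-\mathbf{pu}$ contains all but fewer than $q$ vertices of $\Omega_{\mathbf p}$. Both $C(\mathbf z)$ and $C(\mathbf{pu})$ contain more than $q$ vertices of $\Omega_{\mathbf p}$, so both meet this component. Hence $C(\mathbf z)\subseteq C(\mathbf{pu})$. This covers the recall from $\mathbf z$ to $\mathbf{pu}$ and the insertion from $\mathbf{pu}$ to $\mathbf z=\mathbf pw\mathbf u$. ∎

**Proof of Theorem 4.1.** The upper bound is Remark B.2. Suppose that $\hom(F,\cdot)$ is computed in memory $O(n^s)$ and time $O(n^\tau)$. Let $m=k+t$, with $t$ from Corollary 3.4. By Lemmas B.1 and D.1, $F$ has no haven of height $m$. Lemma D.2 gives

$$\mathrm{td}_{k+1}(F)<\kappa\Big(\frac{(2k+1)(k+1)\tau}{k+1-s}+2k+2\Big)+3q.$$

Take $C_k=\kappa(2k+2)+3q$ and use $\kappa(2k+1)\le2(k+1)^2$. ∎

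## E Detailed proofs for matching $k$-FWL

We construct a linear system whose inconsistency takes many queries to expose. We then split each variable into $k$ shares, so that recalling $k-1$ pairs retains no information about its value.

### E.1 A layered linear system

For every $r\ge1$ there is a bipartite graph with two sides of equal size $O(r)$ and left degrees at most 6, in which every set $I$ of at most $2r$ left vertices has at least $4|I|$ neighbors [30, Theorem 4.4]. By counting edges, at least $2|I|$ of these neighbors are adjacent to exactly one vertex of $I$.

Take $r+2$ rows of variables over $\mathbb F_2$, and place this graph between each row and the next. Let $\Gamma(x)$ be the set of neighbors of $x$ in the next row, with $\Gamma(x)=\emptyset$ in the last row. Fix $x^*$ in the first row. The equations are

$$e_x:\ x+\sum_{y\in\Gamma(x)}y=0\quad\text{for every }x,\qquad e_*:\ x^*=b.$$

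Call $e_x$ *inner* if $x$ is not in the last row. Consider a set $I$ of at most $2r$ inner equations, and let $I_j$ consist of those $e_x\in I$ with $x$ in row $j$. The number of variables occurring exactly once in $I$ is at least

$$\sum_{j\ge1}\big(2|I_j|-|I_{j+1}|\big)\ge|I|.\tag{5}$$

**Lemma E.1.** *Let $b=1$. Starting from $x^*=1$, one can answer any $r-1$ successive queries for variables without violating an equation whose variables have all been answered.*

**Proof.** Let $D$ be the set of answered variables, so $|D|\le r$. A *relation on $D$* is a set of at most $2r$ inner equations whose sum involves only variables of $D$. A variable that occurs exactly once in a union of relations lies in $D$. By (5), such a union has size at most $|D|$ whenever it has size at most $2r$. Adding relations one at a time shows that the union $J$ of all relations has size at most $r$. In particular, relations are closed under symmetric difference.

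We maintain two properties. First, the answers satisfy the sum of every relation. Second, every variable answered 1 is $x^*$ or is linked to $x^*$ by a chain of equations of $J$ in which consecutive equations share a variable. Initially only the empty relation exists, because a single inner equation involves more than one variable.

Let $y$ be a new query. If $y$ occurs in the sum of no relation on $D\cup\{y\}$, answer 0. Otherwise give the answer forced by such a relation. Any two such relations differ by a relation on $D$, so they force the same answer. If it is 1, take an inclusion-minimal such relation. Its equations are connected through shared variables, and its sum contains another variable answered 1. Both properties are preserved.

A chain of at most $r$ equations cannot reach row $r+2$ from row 1, so variables in the last row are answered 0. Every fully answered inner equation is a relation and is therefore satisfied. ∎

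Put $m=\lfloor(r-1)/7\rfloor$. For a list $\mathbf z$ of at most $m$ equations, query their variables in order. Lemma E.1 gives an assignment $\alpha_{\mathbf z}$ satisfying these equations, and $\alpha_{\mathbf z}$ extends $\alpha_{\mathbf p}$ whenever $\mathbf p$ is a prefix of $\mathbf z$.

### E.2 The graphs

Replace each variable $x$ by shares $x_1,\dots,x_k$. Replace each equation $e:\sum_{x\in e}x=b_e$ by $k$ *lanes*

$$(e,i):\quad\sum_{x\in e}x_i+c_{e,i-1}+c_{e,i}=\begin{cases}b_e&i=1,\\0&i>1.\end{cases}$$

Here $c_{e,0}=c_{e,k}=0$, and $c_{e,1},\dots,c_{e,k-1}$ are variables private to $e$. The lanes sum to $e$ evaluated at the sums of the shares. Conversely, if these sums satisfy $e$, the private variables can be chosen to satisfy all its lanes.

The graph $G_b$ has a node of color $(e,i)$ for each satisfying assignment of the variables in lane $(e,i)$. Two nodes are adjacent if they disagree on a common variable. The graphs $G_0$ and $G_1$ have the same number $O(kr^2)$ of nodes.

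**Lemma E.2.** *$k$-FWL distinguishes $G_0$ and $G_1$.*

**Proof.** It suffices that Spoiler wins the bijective $(k+1)$-pebble game [5, 6]. He always plays all-zero assignments in $G_0$. These are pairwise nonadjacent, so the pebbled nodes of $G_1$ must agree on common variables.

He first pebbles the $k$ lanes of $e_*$, which gives shares of $x^*$ with sum 1. Suppose he holds the lanes of an equation containing a variable $x$ whose shares sum to 1. Using the spare pebble, he moves to the lanes of $e_x$ one at a time. Each share of $x$ is preserved. Summing the new lanes gives some $y\in\Gamma(x)$ whose shares sum to 1. He continues with $y$, and in the last row Duplicator has no valid answer. ∎

**Lemma E.3.** *Duplicator wins $\mathrm{Stack}(k-1,m)$ on $G_0,G_1$.*

**Proof.** Call an assignment $\sigma$ of all shares and private variables *good* for a list $\mathbf z$ of equations if it satisfies all their lanes with $b=1$, and $\sum_i\sigma(x_i)=\alpha_{\mathbf z}(x)$ for all their variables $x$.

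Duplicator maintains an assignment $\sigma$ that is good for the list of equations underlying the stack. Each pair on the stack consists of a node and its shift by $\sigma$. This guarantees equal atomic types.

Suppose the stack lies over $\mathbf{pu}$ with $|\mathbf u|\le k-1$, and that $\sigma$ is good for $\mathbf p$ and satisfies all lanes of the equations in $\mathbf u$. Let $\mathbf z$ have length at most $m$, start with $\mathbf p$, and contain the equations of $\mathbf u$. We make $\sigma$ good for $\mathbf z$ without changing any variable of a lane on the stack.

Choose a lane index $i$ used by none of the top $|\mathbf u|$ pairs. For each variable $x$ occurring in $\mathbf z$ but not in $\mathbf p$, reset $x_i$ so that the shares sum to $\alpha_{\mathbf z}(x)$. The equations of $\mathbf p$ are untouched. For an equation of $\mathbf u$, all lanes other than $i$ still hold, and so does the sum of all lanes. Hence lane $i$ holds too. The remaining equations of $\mathbf z$ do not occur on the stack, so we may choose their private variables to satisfy their lanes.

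After a recall, Duplicator applies this with $\mathbf z=\mathbf{pu}$. For an insertion between $\mathbf p$ and $\mathbf u$, she applies it separately for each equation $e$, with $\mathbf z=\mathbf pe\mathbf u$. She shifts the nodes of colors $(e,\cdot)$ by the resulting assignment. This defines a bijection and preserves the invariant. ∎

**Proof of Theorem 4.3.** Choose $r=\Theta(\sqrt{n/k})$ and pad $G_0,G_1$ to $n$ nodes with isolated nodes of a new color. Lemmas E.2 and E.3 remain valid, with Duplicator mapping the new nodes identically.

Suppose a network distinguishes the two graphs with $S\le(n/(16(k+1)))^k$ and $T\le2^{n/16}$. Apply Theorem 3.3 with $k-1$ in place of $k$. Then $\rho\ge2$, so by Lemma B.1 Spoiler wins with height at most $(2k-1)\log_2T+2k$. By Lemma E.3, this exceeds $m=\Omega(\sqrt{n/k})$. The theorem follows for sufficiently small $c$. ∎
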